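# On the Irreplaceability of Height in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linking the neurons inside each layer gives a ReLU network a height $H$ besides its width $W$ and depth $K$. Such a 3D network can be unrolled into an ordinary network with $H$ times as many neurons. We prove that this cost is unavoidable up to a logarithmic factor, even for one input variable and even if the ordinary network may have any width and depth. We construct an explicit labelled set on the line that a 3D network of shape $(W,K,H)$ fits exactly. For every $H'\le H$, the number of neurons needed for this set at height $H'$ is
$$\Theta\Big(\min\Big\{\frac{H}{H'}\cdot\frac{\log W}{\log (WH/H')}\cdot WHK,\ \frac{HK^2}{W}\Big\}\Big).$$
Smaller networks, with arbitrary real weights, beat random guessing by only an exponentially small margin. The proof measures how many real numbers a layer can remember. It also gives a strict hierarchy for width. For every $w\ge2$, some set on the line is fitted with width $w+1$ and depth $K$, but needs depth $\Theta_w(K^2)$ with $w$ neurons per layer, however they are linked.

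**Impact Statement.** Earlier advantages of height compare networks of equal depth, or compare particular constructions. They leave open whether a well-shaped ordinary network of similar size always does as well. We show that it does not, and identify the reason: a tall layer uses the same neurons both to store values and to take sequential steps.

## I. INTRODUCTION

Fan, Li, Xiong, and Zeng [1] proposed height as a third dimension of neural networks. A layer is divided into floors, and lower floors feed higher ones through intra-layer links. They showed that such a 3D network has more linear pieces than an ordinary 2D network of the same size and depth. They also asked whether height differs from depth in an essential way. One of their arguments is that unrolling a 3D network multiplies its parameters, but they did not show that every 2D simulation must pay this price.

The usual tools cannot show this. A 3D network has $2^{\mathcal O(HK\log W)}$ pieces on the line, and a 2D network of width two matches this number with $\mathcal O(HK\log W)$ neurons. Counting parameters gives no bound above the number of parameters of the 3D network itself. Arguments based on losing input coordinates do not apply to univariate functions, since one neuron per layer carries the entire input.

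We introduce a third measure, the *memory* of a layer. We prove that on suitable data the classical product bound on the number of pieces remains valid after all layers of small memory are left out of the product, unless the network is very large. Table I gives the consequences. In it,
$$\Gamma=\frac{H}{H'}\cdot\frac{\log W}{\log (WH/H')}.$$

**Table I.** Size needed for one univariate data set, for $K$ large compared with $W$ and $H$. In the last two columns, width and depth are unrestricted.

| | 3D network $(W,K,H)$ | Best network of height $H'$ | Best 2D network, when $H\le W^{\mathcal O(1)}$ |
|---|---|---|---|
| Neurons | $WHK$ | $\Theta(\Gamma\, WHK)$ | $\Theta(WH^2K)$ |
| Weights | $\mathcal O(W^2H^2K)$ | $\Theta(\Gamma\, W^2H^2K)$ | $\Theta(W^2H^3K)$ |

We make three contributions.

1. We prove a lower bound in terms of memory that holds for all architectures in the model and all real weights (Theorem 5).
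2. We determine the cost of lowering the height to any given value, up to absolute constants (Theorem 9). In particular, a univariate function computed by $U$ linked neurons can require $\Omega(U^{3/2}/\sqrt{\log U})$ neurons in every 2D network.
3. We show that removing one neuron per layer can square the depth, even if arbitrary intra-layer links are offered in exchange (Theorem 12). This decides exactly which layer shapes simulate which others at linear depth.

## II. RELATED WORK

**The power of height.** The model and the comparison at equal depth are from [1]. Li, Fan, and Zeng [2] used height to improve approximation constructions for analytic and $L^p$ functions. We know of no earlier polynomial separation between linked networks and 2D networks of unrestricted shape on univariate functions.

**The power of depth.** Telgarsky [3] separated deep from shallow networks using equally spaced points with alternating labels. Our data are unequally spaced relatives of his, and we use his sawtooth in an upper bound. Safran [4] recently proved an exponential depth hierarchy. Theorem 12 is a quadratic hierarchy for adjacent widths.

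**The power of width.** Hanin and Sellke [5] showed that width two suffices for universal approximation on an interval. Lu et al. [6] gave a polynomial lower bound on the depth that narrow networks need to approximate wide ones. Daubechies et al. [7] showed that univariate shallow networks can be rewritten at fixed width with a comparable number of parameters. Vardi, Yehudai, and Shamir [8] approximated arbitrary wide networks by narrow ones at polynomial cost, by packing a layer into one real number and extracting its bits. Our lower bounds show that the cost of such extraction cannot always be avoided.

**Sources of the method.** We count sign patterns with Warren's theorem [9], in the form given by Goldberg and Jerrum [10]. The closest use of it is by Siegel [11], who proved that interpolation at exponentially close points needs linearly many parameters. His variables are the weights. We fix the weights and take the contents of one layer as the variables. Cutting a computation into windows and arguing that a random string cannot be compressed is a classical strategy, used for tape hierarchies by Paul, Seiferas, and Simon [12]. The neuron count of a layered network is an analogue of cumulative memory [13]. Choosing a basis of maximal volume is the device behind Auerbach's lemma.

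## III. Notation and Definition

Logarithms have base two, $\sigma(t)=\max\{t,0\}$, and $c,C$ denote positive absolute constants that may change from line to line.

**Notation 1** (Networks). A network has input $\mathbf f_0=x\in\mathbb R$ and $L$ hidden layers. Layer $\ell$ has $n_\ell\ge1$ neurons on floors of sizes $w_{\ell1},w_{\ell2},\dots$, and computes
$$\mathbf g_\ell=\mathbf A_\ell\mathbf f_{\ell-1}+\mathbf b_\ell,\qquad \mathbf f_\ell=\sigma(\mathbf g_\ell+\mathbf G_\ell\mathbf f_\ell).$$
The matrix $\mathbf G_\ell$ links only lower floors to higher floors. The output $f$ is affine in $\mathbf f_L$. This is the general model of [1].

The *height* is the largest number of floors in a layer, and a *2D network* has height one. We write $\mathcal N^3_{W,K,H}$ for networks with $K$ layers of $H$ floors of $W$ neurons, and $\mathcal N^2_{W,K}=\mathcal N^3_{W,K,1}$. A network has $M=\sum_\ell n_\ell$ neurons and $\sum_\ell n_{\ell-1}n_\ell$ inter-layer weights, where $n_0=1$. Put
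$$P_\ell=\prod_h(1+w_{\ell h}).$$
The *state* of a neuron is $1$ if its pre-activation is positive and $0$ otherwise. The network predicts the label $1$ if $f(x)>1/2$ and the label $0$ otherwise. Its *accuracy* on a finite set is the fraction of correct predictions. It *fits* the set if $f$ equals the label at every point.

**Lemma 1** (Unrolling). *On $[-1,1]$, every function of $\mathcal N^3_{W,K,H}$ is a function of $\mathcal N^2_{WH,HK}$.*

*Proof.* Replace each layer by $H$ unlinked copies. In the $h$-th copy, floor $h$ computes its outputs and the lower floors repeat their nonnegative outputs. The higher floors carry their entries of $\mathbf g_\ell$, shifted by a constant that keeps them positive. ∎

**Definition 2** (Memory). Layer $\ell$ has *memory at most $d$* if $\mathbf g_\ell(\mathbb R)$ lies in a union of at most $M+1$ affine subspaces of dimension at most $d$.

**Lemma 3.** *Let $d\ge1$. (a) If $\min\{n_{\ell-1},n_\ell\}\le d$, then layer $\ell$ has memory at most $d$. (b) If all layers have at most $d+1$ neurons, then all layers have memory at most $d$.*

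*Proof.* In (a), $\mathbf A_\ell$ has rank at most $d$. For (b), fix $x$ and take a neuron of state $0$ in the last layer $\ell'<\ell$ that has one. Then $\mathbf f_{\ell'}(x)$ lies in a coordinate hyperplane, and the layers strictly between $\ell'$ and $\ell$ act by fixed affine maps. So $\mathbf g_\ell(x)$ lies in an affine subspace of dimension at most $d$ that depends only on this neuron. If there is no such neuron, $\mathbf g_\ell(x)$ lies on a fixed line. ∎

**Definition 4** (Keyed data sets). Fix integers $q\ge2$ and $H,b,N\ge1$. Put $m=H(q-1)$ and $\Lambda=64q2^b$, and let $h(j)\in\{1,\dots,H\}$ be congruent to $j$ modulo $H$. A *key* is an array $Y=(Y_{h,r})$, with $1\le h\le H$ and $1\le r<q$, of integers in $[0,2^b)$. Its *offsets* are
$$\theta_{h,0}=0,\qquad \theta_{h,r}=64\,(r2^b+Y_{h,r})\quad(1\le r<q).$$
For $s\in\{0,1\}$ and $0\le r<q$, define maps of $[-1,1]$ into itself by
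$$\Psi_s(\xi)=\frac{(2s-1)(2+\xi)}3,\qquad \Phi_{h,r}(\xi)=\frac{\theta_{h,r}+(-1)^r\xi}{\Lambda}.$$
List the bits of $Y$ in a fixed order $s_1,\dots,s_{mb}$ in which $s_j$ belongs to row $h(j)$. Put $\Psi_Y=\Psi_{s_1}\circ\dots\circ\Psi_{s_{mb}}$. The set $\mathcal D(q,H,b,N)$ consists of the points
$$x=\Psi_Y\circ\Phi_{h(1),r_1}\circ\dots\circ\Phi_{h(N),r_N}(y),\quad\text{with label } y, \tag{1}$$
for all keys $Y$, all $r_j\in\{0,\dots,q-1\}$, and $y\in\{0,1\}$.

The *scaled variant* $\mathcal D^*(H,b,N)$ has $q=2$ and treats the entry $Y_{H,1}$ differently. Its offset is the constant $\theta_{H,1}=64\cdot2^b$, and its bits are moved to the front of the list. Its bit $s$ of weight $2^i$ contributes the map $\xi\mapsto\Psi_s(\rho_i^s\xi)$ to $\Psi_Y$, where $\rho_i=2^{-2^{i-b}}$.

The alternatives at each position of (1) have disjoint images, so all the points are distinct.

**Notation 2** (Trees and signatures). The slope of $\Psi_Y$ is $\pm\rho_Y3^{-mb}$. Here $\rho_Y=1$ for $\mathcal D$, and $\rho_Y=2^{-Y_{H,1}/2^b}\in(1/2,1]$ for $\mathcal D^*$.

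Each key has a $q$-ary tree, whose nodes at level $i\le N$ are the sequences $u=(r_1,\dots,r_i)$. Let $I_u$ be the image of $[-1,1]$ under $\Psi_Y\circ\Phi_{h(1),r_1}\circ\dots\circ\Phi_{h(i),r_i}$. It has half-length $\rho_Y\lambda_i$, where $\lambda_i=3^{-mb}\Lambda^{-i}$. The intervals of the children of $u$ are disjoint subsets of $I_u$.

The *signature* of $Y$ is the array $\zeta_{h,r}=\rho_Y\theta_{h,r}\in[0,\Lambda-64]$, which increases with $r$. For a node at level $i$, the intervals of its children $r$ and $r'$ have centres at distance
$$\lambda_{i+1}\,|\zeta_{h,r}-\zeta_{h,r'}|,\qquad h=h(i+1). \tag{2}$$

The signatures of distinct keys differ by more than $20$ in some entry. Indeed, if the keys have the same $\rho_Y$, some entry differs by at least $32$. Otherwise $\zeta_{H,1}$ differs by at least $32\ln2>20$.

## IV. Memory Mechanism of Height

This section describes the argument informally. The proofs do not depend on it.

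- **Knowing the key saves steps.** The leading digits of $x$ spell out $Y$. A network that holds $Y$ in $m$ neurons undoes each map $\Phi$ in one step. Without $Y$, it can still fold its way through the digits, but this takes about $b$ steps per map.

- **A packed key cannot be used quickly.** One neuron can hold all of $Y$ in its digits. However, a correct network must place breakpoints in sibling intervals, and by (2) their distances reveal $Y$. Soon after a layer of small memory, these breakpoints are simple rational functions of a few real numbers, selected by a few activation bits. Such functions can produce only a small fraction of the keys.

- **Height stores and computes with the same neurons.** Floor $h$ stores row $h$ of the key and undoes one map. So a tall layer copies the key once per $H$ steps. A 2D layer of the same size must also copy the whole key, but it advances only about $\log_W(WH)$ steps.

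## V. Layers of Small Memory Make Little Progress

**Theorem 5** (Memory bound). *There is an absolute constant $C_0$ with the following property. Take either data set of Definition 4 and an integer $d\ge1$. Choose one of*
$$\text{(A)}\quad k=2d,\ \ T=H;\qquad\qquad \text{(B)}\quad k=d,\ \ T=(d+2)(H+3).$$
*Assume that $\gamma:=m-k\ge1$, $N\ge4T$, and $\gamma b\ge C_0\,qT\log(qT)$. Put*
$$D=\frac{\gamma b}{32},\qquad \Delta=\frac{N\gamma}{512\,qT}.$$
*Call a layer **light** if it has memory at most $d$ and at most $D$ neurons, and **heavy** otherwise. If a network satisfies*
$$M\le\Delta b\qquad\text{and}\qquad\prod_{\ell\ \mathrm{heavy}}4qP_\ell\le q^{N/16}, \tag{3}$$
*then its accuracy is at most*
$$\frac12+\frac12\Big((M+1)^2N\,2^{-\gamma b/2}+q^{-N/16}+e^{-\Delta}\Big). \tag{4}$$

The proof has four steps. Note that $\gamma\le m\le qT$ and $d\le k<m$. For large $C_0$, the assumptions therefore give $D\ge m$ and $8(d+1)\le\Lambda\le4^b$.

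**Step 1. Windows and their records.** Append a layer with one neuron, whose pre-activation is $f-1/2$. This layer is light. Number the neurons $1,\dots,M+1$, layer by layer and floor by floor.

For a node $u$, let $\tau(u)$ be the first neuron whose state is not constant on $I_u$. If there is none, put $\tau(u)=\infty$. Call $u$ *live* if $\tau(u)<\infty$. The function $\tau$ does not decrease along a path from the root.

If $u$ is live, all neurons before $\tau(u)$ have constant states on $I_u$. Hence the pre-activation of $\tau(u)$ is affine and nonconstant there, and it has a unique zero $t_u\in I_u$.

A leaf whose two points are both classified correctly is live. For a uniformly random key and leaf, this gives
$$\text{accuracy}\le\tfrac12+\tfrac12\Pr[\text{the leaf is live}]. \tag{5}$$

A child $v$ of a live node $u$ has *cost* $\kappa(v)=\min\{\tau(v)-\tau(u),\,b\}$, and is *cheap* if $\kappa(v)<b$. Children of other nodes have cost zero. If $v$ is live, its *block* lists the states on $I_v$ of the neurons $\tau(u),\dots,\tau(v)-1$.

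A *window* is a path $u_j,\dots,u_{j+T-1}$ of live nodes, with $u_i$ at level $i\le N-1$, such that $\tau(u_j)$ lies in a light layer $\ell$. It is *short* if $\tau(u_{j+T-1})-\tau(u_j)\le D$. It is *easy* if it is short and the $qT$ children of its nodes have total cost at most $D$. A key is *exposed* if its tree has an easy window.

For each light layer, fix a family of subspaces as in Definition 2. In a window, $\mathbf g_\ell$ is affine on $I_{u_j}$. Its image is a segment covered by finitely many affine subspaces, so it lies in one of them, say $E$. The *record* of an easy window consists of $j$, $\ell$, $E$, and a word that lists:

- the states on $I_{u_j}$ of the neurons of layer $\ell$ before $\tau(u_j)$;
- the blocks of $u_{j+1},\dots,u_{j+T-1}$;
- for each of the $qT$ children in order, its block if it is cheap, and the symbol $*$ otherwise.

Each list of states ends with a separator. Each of the three parts contains at most $D$ states, so the word has length at most $3D+2qT$ over four symbols. The number of possible records, over all keys, is thus at most
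$$(M+1)^2N\cdot4^{3D+2qT+1}. \tag{6}$$

Fix an affine surjection $\mathbb R^d\to E$ for every $E$. Lift $\mathbf g_\ell|_{I_{u_j}}$ through it to an affine map $\mathbf s:\mathbb R\to\mathbb R^d$. We identify a child $v$ in a window by its level and its index among its siblings. If $v$ is cheap, the record gives $\tau(v)$ and the states on $I_v$ of all neurons from the start of layer $\ell$ to $\tau(v)-1$. So on $I_v$ the pre-activation of $\tau(v)$ equals $\phi_v(\mathbf s(x),1)$, where $\phi_v$ is a linear form on $\mathbb R^{d+1}$ **determined by the record**.

Choose $x^*\in I_{u_{j+T-1}}$. Put $\alpha=(\mathbf s',0)$ and $\beta=(\mathbf s(x^*),1)$, where $\mathbf s'$ is the slope of $\mathbf s$. For a cheap child $v$ of $u_i$, we have $\phi_v(\alpha)\ne0$ and
$$x^*-t_v=\frac{\phi_v(\beta)}{\phi_v(\alpha)},\qquad|x^*-t_v|\le2\lambda_i. \tag{7}$$

**Step 2. The breakpoints depend on few real numbers.** A *scheme* for a record consists of $H$ consecutive levels of the window and a function $R_v$ for each cheap child $v$ of the window's nodes at these levels. Each $R_v$ is a ratio of two affine functions on $\mathbb R^k$.

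**Lemma 6.** *Each record has a list of at most $T3^{qT}$ schemes with the following property. For every easy window with this record, there are a scheme in the list and a point $\mathbf z\in\mathbb R^k$ at which its denominators are nonzero and*
$$|R_v(\mathbf z)-(x^*-t_v)|\le\lambda_{i+1} \tag{8}$$
*for every level $i$ of the scheme and every cheap child $v$ of $u_i$.*

*Proof.* In case (A), use (7) with $\mathbf z=(\mathbf s',\mathbf s(x^*))$.

In case (B), we find levels at which $\alpha$ and $\beta$ matter only in complementary sets of coordinates. We may assume that there are cheap children. For a cheap child $v$ of $u_i$, put $\lambda(v)=\lambda_i$ and $\psi_v=\phi_v/\phi_v(\alpha)$. Then $\psi_v(\alpha)=1$ and $|\psi_v(\beta)|\le2\lambda(v)$.

For $\mu>0$, let $\mathcal F(\mu)$ be the family of all forms $\psi_v/\mu$ and $\psi_v/\lambda(v)$. Its span does not depend on $\mu$ and has dimension at most $d+1$. Fix a volume form on this span. A basis taken from $\mathcal F(\mu)$ has the form
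$$\{\psi_p/\mu:p\in S\}\cup\{\psi_p/\lambda(p):p\in S'\}$$
with $S$ and $S'$ disjoint. Its volume is $\mu^{-|S|}$ times its volume at $\mu=1$. Hence, if pairs $(S,S')$ of maximal volume for two values of $\mu$ have the same $|S|$, each pair is maximal for both values.

Consider the $d+3$ values $\mu_a=\lambda_{j+a(H+3)}$, for $0\le a\le d+2$. Since $|S|$ takes at most $d+2$ values, some pair $(S,S')$ is maximal for both $\mu_a$ and $\mu_{a'}$, with $a<a'$. Take the levels
$$i\in j+a(H+3)+\{2,\dots,H+1\}.$$
They lie in the window and satisfy $\mu_a\ge\Lambda^2\lambda_i$ and $\mu_{a'}\le\Lambda^{-2}\lambda_i$. If the nodes at these levels have no cheap children, there is nothing to prove.

Otherwise let $v$ be a cheap child of such a node $u_i$, and expand $\psi_v=\sum_{p\in S\cup S'}c_p\psi_p$. By Cramer's rule, every member of a family has coefficients of modulus at most one in a basis of maximal volume. Applying this to $\psi_v/\lambda_i\in\mathcal F(\mu_a)$ and to $\psi_v/\mu_{a'}\in\mathcal F(\mu_{a'})$ gives
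$$|c_p|\le\Lambda^{-2}\quad(p\in S),\qquad |c_p|\,\lambda(p)\le\Lambda^{-2}\lambda_i\quad(p\in S').$$
With $\eta=(d+1)/\Lambda^2\le1/(8\Lambda)$, it follows that
$$\Big|\sum_{p\in S}c_p\psi_p(\beta)-\psi_v(\beta)\Big|\le2\eta\lambda_i,\qquad\Big|\sum_{p\in S'}c_p\psi_p(\alpha)-1\Big|\le\eta.$$
The ratio of the first sum to the second therefore differs from $\psi_v(\beta)=x^*-t_v$ by at most $4\eta\lambda_i/(1-\eta)\le\lambda_{i+1}$.

Now write $\phi_v=\sum_{p\in S\cup S'}e_{vp}\phi_p$. The coefficients $e_{vp}$ depend only on the record and on $S\cup S'$. The ratio above equals
$$\frac{\sum_{p\in S}e_{vp}z_p}{\sum_{p\in S'}e_{vp}z_p},\qquad z_p=\begin{cases}\phi_p(\beta),&p\in S,\\ \phi_p(\alpha),&p\in S'.\end{cases}$$
The denominator is nonzero, so $S'$ is nonempty. Also $z_p\ne0$ for $p\in S'$. Rescale all the $z_p$ so that the first one in $S'$ equals $1$, which leaves at most $d$ variables. The resulting scheme is determined by the record and by $(a,S,S')$, for which there are at most $T3^{qT}$ choices. ∎

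**Step 3. Few keys are exposed.** We use Warren's theorem in the following form [9], [10, Corollary 2.1]. If $s\ge k$, then $s$ real polynomials of degree at most $\delta$ in $k$ variables take at most $(8e\delta s/k)^k$ sign vectors in $\{-1,0,1\}^s$.

**Lemma 7.** *The fraction of exposed keys is at most $(M+1)^2N\,2^{-\gamma b/2}$.*

*Proof.* Assign to each exposed key an easy window, together with a scheme and a point $\mathbf z$ from Lemma 6. Fix the record and the scheme. As $i$ runs through the levels of the scheme, $h=h(i+1)$ runs through all rows. Let $r_h$ be the index of the first cheap child of $u_i$, or $0$ if there is none. For $r\ne r_h$, define an integer $Z_{h,r}$ as follows.

- If child $r$ is cheap, let $v,v'$ be the children $r,r_h$. Put $F_{h,r}=(R_v-R_{v'})/\lambda_{i+1}$ and $Z_{h,r}=\lfloor|F_{h,r}(\mathbf z)|\rfloor$.
- Otherwise put $Z_{h,r}=\lfloor|\zeta_{h,r}-\zeta_{h,r_h}|\rfloor$.

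The point $t_v$ is within $\lambda_{i+1}$ of the centre of $I_v$. So (2) and (8) show that $|F_{h,r}(\mathbf z)|$ is within $4$ of $|\zeta_{h,r}-\zeta_{h,r_h}|$. In particular, $|F_{h,r}(\mathbf z)|<\Lambda$.

In both cases $Z_{h,r}$ is within $5$ of $|\zeta_{h,r}-\zeta_{h,r_h}|$. This difference has the sign of $r-r_h$, and $\zeta_{h,0}=0$. Two keys with the same array $Z$ thus have signatures that differ by at most $20$ in every entry, so they are equal. It remains to count the arrays $Z$.

At most $D/b$ children are not cheap. Their entries have at most $\Lambda^{D/b}\le2^{2D}$ joint values.

There are at most $m$ other entries. Each $F_{h,r}$ is a ratio $Q_1/Q_2$ of fixed polynomials of degree at most two, with $Q_2(\mathbf z)\ne0$. So $Z_{h,r}$ is determined by the signs at $\mathbf z$ of $(Q_1-tQ_2)Q_2$ for the integers $|t|\le\Lambda$. In total these are at most $3m\Lambda$ polynomials of degree at most four. By Warren's theorem, these entries have at most
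$$(96e\,m\Lambda)^k\le2^{kb}(2^{15}mq)^k$$
joint values.

Multiplying by (6) and by the number of schemes bounds the number of exposed keys by
$$(M+1)^2N\cdot2^{\,kb+8D+\mathcal O(qT\log(qT))}.$$
Here $8D=\gamma b/4$, and the last term of the exponent is at most $\gamma b/4$ when $C_0$ is large. Dividing by the number of keys, $2^{(k+\gamma)b}$, proves the lemma. ∎

**Step 4. A random path.** Fix a key, and let $u_0,\dots,u_N$ be a uniformly random path from the root to a leaf. Let $X_\ell$ count the levels $j<N$ at which $\tau(u_j)$ lies in layer $\ell$.

**Lemma 8.** *Under (3), $\Pr\big[\sum_{\ell\ \mathrm{heavy}}X_\ell\ge N/4\big]\le q^{-N/16}$.*

*Proof.* Suppose that $\tau(u)$ lies in layer $\ell$, so that $\mathbf g_\ell$ is affine on $I_u$. The first floor divides $I_u$ into at most $1+w_{\ell1}$ intervals, possibly single points, on which its states are constant. The second floor divides each of these into at most $1+w_{\ell2}$ intervals, and so on. The layer therefore has constant states on each of at most $P_\ell$ intervals that partition $I_u$. The descendants $v$ of $u$ at one level have disjoint intervals, so fewer than $P_\ell$ of them have $\tau(v)$ in layer $\ell$.

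Condition on the path up to its first node with $\tau$ in layer $\ell$. This determines $X_{\ell'}$ for all $\ell'<\ell$. The conditional probability that $X_\ell\ge t_\ell$ is at most $P_\ell\,q^{1-t_\ell}$. Hence, for all nonnegative integers $t_\ell$,
$$\Pr[X_\ell\ge t_\ell\text{ for all heavy }\ell]\le\prod_{\ell\ \mathrm{heavy}}qP_\ell\,q^{-t_\ell}.$$
Let $t=\lceil N/4\rceil$, and let $s$ be the number of heavy layers. The number of vectors $(t_\ell)$ with sum $t$ is at most $2^{t/2}(1-2^{-1/2})^{-s}\le q^{t/2}4^s$. A union bound and (3) give probability at most $q^{N/16-t/2}\le q^{-N/16}$. ∎

*Proof of Theorem 5.* Fix a key that is not exposed. Let $\mathcal E$ be the event that $u_N$ is live and $\sum_{\ell\ \mathrm{heavy}}X_\ell<N/4$.

On $\mathcal E$, at least $3N/4-T\ge N/2$ levels $j\le N-T$ have $\tau(u_j)$ in a light layer. Choosing greedily from the root gives at least $N/(2T)$ disjoint windows on the path. Along the path, $\tau$ increases by at most
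$$M\le\Delta b=\frac{ND}{16qT}.$$
So at most $N/(4T)$ of these windows are not short. None is easy, so each short one has children of total cost more than $D$.

Let $\bar\kappa(u)$ be the mean cost of the children of $u$. On $\mathcal E$ we have shown that
$$\sum_{j<N}\bar\kappa(u_j)\ge\frac{ND}{4qT}=4\Delta b,\qquad\sum_{j<N}\kappa(u_{j+1})\le M\le\Delta b.$$
Thus $\mathcal E$ implies that
$$V:=\frac1b\sum_{j<N}\Big(\frac{\bar\kappa(u_j)}2-\kappa(u_{j+1})\Big)\ge\Delta.$$
Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E[e^{-\kappa(u_{j+1})/b}\mid u_j]\le e^{-\bar\kappa(u_j)/(2b)}$. Hence $\mathbb Ee^V\le1$, and Markov's inequality gives $\Pr[\mathcal E]\le e^{-\Delta}$. Combining this with Lemmas 7 and 8 in (5) proves (4). ∎

## VI. Height Cannot Be Replaced by Width and Depth

**Theorem 9** (Height hierarchy). *There are absolute constants $c,C>0$ such that the following holds for all $W\ge3$, $H\ge4$, and $K\ge CW\log(WH)$. Some data set $\mathcal D\subset[-1,1]$ is fitted by a network in $\mathcal N^3_{W,K,H}$ and has the following properties for every $1\le H'\le H$, where*
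$$\Gamma=\frac H{H'}\cdot\frac{\log W}{\log(WH/H')},\qquad M^*=\min\Big\{\Gamma\,WHK,\ \frac{HK^2}W\Big\}.$$

*(a) Every network of height at most $H'$ with accuracy at least $\frac12+2^{-cHK}$ has at least $cM^*$ neurons.*

*(b) If $K\ge(WH)^4$, every such network has at least $c\,\Gamma\,W^2H^2K$ inter-layer weights.*

*(c) Networks of height at most $H'$ that fit $\mathcal D$ attain both bounds up to absolute constant factors.*

We take $\mathcal D=\mathcal D(q,H,b,N)$ with
$$q=\Big\lfloor\frac{W+1}2\Big\rfloor,\qquad b=\Big\lfloor\frac K{2q-2}\Big\rfloor,\qquad N=HK-mb.$$
Then $m\ge WH/4$, $K/(2W)\le b\le2K/W$, $mb\ge HK/4$, and $N\ge HK/2$. Also $1\le\Gamma\le H$.

### A. Lower Bound Estimation

*Proof of (a).* Apply case (A) of Theorem 5 with $d=\lfloor m/4\rfloor\ge1$. Then $\gamma\ge m/2\ge qH/4$, so its assumptions on the parameters hold for large $C$. Moreover, $N/2048\le\Delta\le N$ and $\gamma b\ge HK/8$.

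If (3) held, then $M\le(HK)^2$, and (4) would be less than $\frac12+2^{-cHK}$. So one of the two conditions in (3) fails. If the first fails, then $M\ge cHK^2/W$, and (a) follows.

Suppose that the second fails. By Lemma 3(a) and $d\le D$, a heavy layer has
$$n_\ell\ge d+1>m/4\ge\max\{q-1,\ WH/16\}.$$
Hence $P_\ell\ge n_\ell+1\ge q+1$, so $4qP_\ell\le P_\ell^3$. Therefore
$$\sum_{\ell\ \mathrm{heavy}}\log P_\ell\ge\frac{N\log q}{48}\ge cHK\log W. \tag{9}$$
The inequality of arithmetic and geometric means gives $\log P_\ell\le H'\log(1+n_\ell/H')$. Put $t=WH/H'\ge3$. For a heavy layer $n_\ell/H'\ge t/16$, and $\log(1+z)/z$ is decreasing. Thus
$$n_\ell\ge\frac t{16\log t}\,\log P_\ell. \tag{10}$$
Summing (10) and using (9) gives $M\ge c\,\Gamma\,WHK$. ∎

*Proof of (b).* There are at least $M$ inter-layer weights. If the first condition in (3) fails, then $M\ge cHK^2/W\ge cW^2H^3K$, which suffices. Otherwise (9) holds, and it is enough to show that each heavy layer satisfies
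$$n_{\ell-1}n_\ell\ge c\,WH\,\frac t{\log t}\,\log P_\ell.$$
If $n_{\ell-1}>d$, then $n_{\ell-1}>WH/16$, and this follows from (10). If $n_{\ell-1}\le d$, the layer has memory at most $d$, so $n_\ell>D\ge HK/256$. Since $\log P_\ell\le2\sqrt{H'n_\ell}$, we obtain
$$n_\ell\ge\tfrac12\sqrt{n_\ell/H'}\,\log P_\ell\ge\tfrac1{32}\sqrt K\,\log P_\ell\ge\tfrac1{32}(WH)^2\log P_\ell,$$
which is again sufficient. ∎

### B. Tightness of Bounds

**Proposition 10** (Fitting with a stored key). *If $H$ divides $N$, then $\mathcal D(q,H,b,N)$ is fitted in $\mathcal N^3_{2q-1,\,(mb+N)/H,\,H}$, with links only between neighbouring floors. The set $\mathcal D^*(H,b,N)$ is fitted in $\mathcal N^2_{H+1,\,Hb+N}$.*

*Proof.* We undo the maps in (1) from the outside in. Let $\xi$ be the current value and $\xi'\in[-1,1]$ the next one. Entries of the key start at zero and are built up bit by bit. They are nonnegative, so one neuron copies each of them. There are three kinds of step.

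(i) Let $\xi=\Psi_s(\xi')$, and put $p_\pm=\sigma(\pm3\xi-1)$. Then
$$\xi'=p_++p_--1,\qquad2s-1=3\xi-p_++p_-.$$
Suppose that $s$ has weight $2^i$ in an entry whose current value is $a$. In place of the neuron that copies $a$, use $p_0=\sigma(a+2^{i-1}(3\xi+3))$, whose argument is nonnegative. The updated entry is
$$a+2^is=p_0-2^{i-1}(p_+-p_-+2).$$

(ii) Let $\xi=\Psi_s(\rho_i^s\xi')$. Then
$$\xi'=\sigma\big((3\xi-2)/\rho_i+1\big)+\sigma(-3\xi-1)-1.$$

(iii) Let $\xi=\Phi_{h,r}(\xi')$. Then
$$\xi'=\sigma(\Lambda\xi+1)-1+2\sum_{p=1}^{q-1}(-1)^p\,\sigma\Big(\Lambda\xi-\frac{\theta_{h,p-1}+\theta_{h,p}}2\Big).$$
Indeed, exactly the terms $p\le r$ of the sum are nonzero, and the expression telescopes to $(-1)^r(\Lambda\xi-\theta_{h,r})$. The $q$ pre-activations are affine in $\xi$ and in row $h$ of the key.

For $\mathcal D$, floor $h$ of each layer undoes one map belonging to row $h$, using at most $q$ neurons. It keeps that row in $q-1$ further neurons. It receives the row from floor $h$ of the previous layer. It receives $\xi$ from the floor below, or from the previous layer if $h=1$.

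For $\mathcal D^*$, each layer undoes one map with two neurons and keeps the $H-1$ entries other than $Y_{H,1}$. That entry is never needed, because its offset is constant.

In both cases the final value is the label $y$. ∎

**Proposition 11** (Fitting at lower height). *(a) Both data sets are fitted by 2D networks of width two and depth $\mathcal O(mb+N\log\Lambda)$.*

*(b) For all integers $p,H'\ge1$, the set $\mathcal D$ is fitted by a network of height at most $H'$ with at most $(mb+N)/(pH')+2$ layers, each of at most $4q^pH'+m$ neurons.*

*Proof.* (a) For $\mathcal D^*$, first undo the $b$ scaled maps by step (ii). Let $\xi$ be the current value and $a$ the number of remaining maps $\Psi_s$, and put $A=3^a\Lambda^N$. The offsets and the constant $2$ in $\Psi_s$ are even. By induction from the innermost map, $A\xi$ is an integer with the parity of $y$.

Take $n=\lceil\log(3A)\rceil$. The $n$-fold iterate of the tent map $z\mapsto2\sigma(z)-4\sigma(z-\frac12)$ sends $j/2^n$ to $j\bmod2$ for $0\le j\le2^n$ [3]. Apply it to $(A\xi+2A)/2^n$.

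(b) Consider at most $p$ consecutive maps of the same kind in (1). Their possible compositions have at most $q^p$ images $z_\nu+\delta[-1,1]$. The number $\delta$ and the orientations do not depend on the key. The centres $z_\nu$ are at least $4\delta$ apart. They are constants for the maps $\Psi$ and are affine in $Y$ for the maps $\Phi$.

For each $\nu$, use the four neurons $\sigma((\xi-z_\nu)/\delta-t)$ with $t\in\{\pm1,\pm2\}$. Their linear combinations include every continuous piecewise linear function of $(\xi-z_\nu)/\delta$ with these breakpoints and support in $[-2,2]$. On the data they therefore give the indicator of image $\nu$, and also its product with $(\xi-z_\nu)/\delta$. So one floor undoes all these maps and reveals the bits involved.

Group the floors into layers of $H'$, starting a new layer once the key has been read. Add $m$ neurons to each layer to keep the key. The bits read in a layer are added to the stored entries by the next inter-layer map. ∎

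*Completion of the proof of Theorem 9.* Proposition 10 fits $\mathcal D$ in $\mathcal N^3_{W,K,H}$, since $2q-1\le W$ and $mb+N=HK$.

For (c), Proposition 11(a) uses $\mathcal O(HKb)=\mathcal O(HK^2/W)$ neurons. In Proposition 11(b), take
$$p=\lfloor\log_q(qH/H')\rfloor\ge\frac{\log(WH/H')}{2\log W}.$$
This gives $\mathcal O(\Gamma K)$ layers of $\mathcal O(WH)$ neurons, and hence $\mathcal O(\Gamma\,WHK)$ neurons and $\mathcal O(\Gamma\,W^2H^2K)$ weights. ∎

**Remark 1.** Any function within uniform distance less than $1/2$ of the 3D network has accuracy one. So the lower bounds also hold for exact representation and for uniform approximation on $[-1,1]$. For large $K$, the unrolling in Lemma 1 is therefore optimal within a factor $\mathcal O(\log(WH)/\log W)$. This factor is constant when $H\le W^{\mathcal O(1)}$.

**Remark 2.** Take $W=3$ and $K=\lceil H/\log H\rceil$, with $H$ large. The 3D network has $U=3HK$ neurons and $\mathcal O(U)$ nonzero weights, while the smallest 2D network for $\mathcal D$ has $\Theta(U^{3/2}/\sqrt{\log U})$ neurons. This remains true if every layer may read the input and write to the output, because two extra neurons per layer provide these connections on $[-1,1]$.

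## VII. One Neuron per Layer Cannot Be Replaced by Height

Case (B) of Theorem 5 measures memory with no loss, and this separates adjacent widths.

**Theorem 12** (Width hierarchy). *For every $w\ge2$ and all sufficiently large $K$, some data set in $[-1,1]$ has the following properties.*

*(a) It is fitted by a 2D network of width $w+1$ and depth $K$.*

*(b) Every network with at most $w$ neurons per layer, of any height, with accuracy at least $\frac12+2^{-cK/w^2}$ has depth at least $cK^2/w^4$.*

*(c) It is fitted by a 2D network of width two and depth $\mathcal O(K^2/w)$.*

*Proof.* Take $\mathcal D^*(w,b,N)$ with $b=\lfloor K/(2w)\rfloor$ and $N=K-wb$. Parts (a) and (c) follow from Propositions 10 and 11(a).

For (b), use case (B) of Theorem 5 with $d=w-1$. Here $m=w$, $\gamma=1$, and $T=(w+1)(w+3)$. For large $K$, the assumptions on the parameters hold and $D\ge w$. By Lemma 3(b) every layer is light, so the product in (3) is empty. We also have $cK/w^2\le\Delta\le K$.

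If $M\le\Delta b$, then (4) is less than $\frac12+2^{-cK/w^2}$ for large $K$. Hence $wL\ge M>\Delta b\ge cK^2/w^3$. ∎

**Corollary 13** (Which shapes simulate which). *Fix $(W,H)$ with $WH\ge3$, and fix $(W',H')$. Let $K'$ be the least depth, possibly infinite, at which $\mathcal N^3_{W',K',H'}$ represents all functions of $\mathcal N^3_{W,K,H}$ on $[-1,1]$. If $W'H'\ge WH$, then $K'\le HK$. If $W'H'<WH$, then $K'=\Omega(K^2)$ as $K\to\infty$.*

*Proof.* Setting all links to zero shows that $\mathcal N^3_{W,K,H}$ contains $\mathcal N^2_{WH,K}$, and likewise for the primed shape. The first claim now follows from Lemma 1. The second follows from Theorem 12 with $w=WH-1$. ∎

**Remark 3.** The lower bounds place no restriction on the competing network's weights. Our own constructions use weights as large as $2^{\mathcal O(K)}$, and the data are tightly clustered. We make no claim for targets with small weights or for error measured in Lebesgue measure. In particular, we do not show that the simulation in [8] is optimal. Our links also have general weights, as the definition in [1] allows, and do not follow the special pattern of weights $-1$ studied there.

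## VIII. Conclusion

We have shown that height is a resource that width and depth cannot supply at comparable size, already for functions of one variable. A 3D network has the memory of a network of width $WH$ and takes as many sequential steps as a network of depth $HK$. For large $K$, a 2D network must pay for the product of the two, up to a logarithmic factor. The same method shows that every single neuron of a layer matters.

Two questions remain open. The worst-case cost of removing all links from a univariate network with $U$ neurons lies between $\Omega(U^{3/2}/\sqrt{\log U})$ and $\mathcal O(U^2)$, and we do not know its order. We also do not know whether the separations persist for targets with bounded weights.
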